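# How Hard Is Planning with a Single Resource? A Quasi-Polynomial Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning with a simulator in Markov decision processes made up of an arbitrary exogenous process and one controlled resource with concave rewards. This class contains multiple stopping, single-leg revenue management and capacitated inventory control with arbitrarily dependent data. Earlier approximation schemes that do not depend on the state space have cost exponential in the horizon $T$ or in the inverse accuracy. We show that the marginal value of the resource can be estimated to accuracy $\varepsilon$ with $T^{O(\log(1/\varepsilon))}$ simulator calls, for any state space and any amount of resource. This yields near-optimal policies in quasi-polynomial time. We also prove that estimating the marginal value requires $T^{\Omega(\log(1/\varepsilon)/\log\log(T/\varepsilon))}$ calls. The exponent is therefore optimal up to a doubly logarithmic factor.

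## 1 Introduction

A basic question in reinforcement learning is when a simulator makes the size of the state space irrelevant. Sparse sampling [16] finds a near-optimal action at a cost that does not depend on the number of states. That cost is exponential in the horizon, and this is unavoidable for general Markov decision processes (MDPs). Efficient planning therefore needs structure.

In many applications the state splits into two parts [24]. One part, such as a history of prices or demands, is complicated but unaffected by the agent. The other is controlled but simple. The most classical case is a single stock of some resource: seats on a flight, exercise rights in a contract, or goods in a warehouse. Decisions are then governed by the marginal value of one unit of stock, known as the *bid price*.

With independent inputs, bid prices can be computed by one-dimensional dynamic programming. With general dependence, they are defined by $T$ nested conditional expectations. This paper determines, up to a doubly logarithmic factor in the exponent, how many simulator calls are needed to evaluate them.

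### 1.1 Related work

**General nested simulation:** Scenario-tree methods have cost exponential in the number of stages [16, 22]. Multilevel methods improve the dependence on accuracy [3, 21], but their constants or exponents deteriorate as the horizon grows.

**Optimal stopping:** With one unit of stock, our problem contains optimal stopping. Chen and Goldberg [6] gave a scheme for arbitrary processes with cost $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$, and asked for tighter bounds. The recent multiplicative approximation scheme of AmaniHamedani et al. [1] also has $1/\varepsilon$ in the exponent of its running time.

**Many units of resource:** Marginal values underlie both the sequential assignment problem [8] and simulation methods for multiple-exercise options [20]. Fully polynomial schemes exist for independent inputs [12]. For capacitated inventory control with dependent demands, Levi et al. [18] gave a 2-approximation.

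Closest to our setting are the first-order methods of Cetin, Chen and Goldberg [5] and Zhang and Jaillet [25]. They allow general dependence and several resources. They are efficient when a loss of a fixed fraction of $T$ is acceptable, but their cost is exponential in a power of the inverse of that fraction. For a total loss of order one, every earlier guarantee known to us costs $\exp(T^{\Omega(1)})$.

**Techniques:** Our algorithm runs in epochs. Each epoch reduces an $\ell_\infty$-error by a constant factor and recenters its Monte Carlo averages at earlier estimates. This design is used in variance-reduced value iteration and policy evaluation [23, 17], and in multilevel form in [11, 3].

Each epoch solves a two-player stopping game. Links between such games and marginal values in stochastic control are classical [15], as is their solution by penalization [7]. Our solver combines Newton steps of the kind analyzed in [2] with thinning [19], Poisson estimators [4] and Bernoulli factories [14, 13]. The lower bound uses the simulation argument behind conflict complexity [10], together with the decay of information along noisy trees [9].

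### 1.2 Contributions

**A superpolynomial lower bound:** Theorem 1 shows that bid prices cannot be estimated with a number of queries polynomial in $T$, $1/\varepsilon$ and the bit length of the stock. The bound is information-theoretic, and it holds even when the agent can only sell.

**A nearly matching algorithm:** Theorem 2 attains accuracy $\varepsilon$ with $T^{O(\log(1/\varepsilon))}$ queries. The main observation (Lemma 2) is that one stopping game halves the error of any bid-price estimate, whatever the number of units. Corollary 1 converts the estimates into a policy. For multiple stopping with any number of rights, a total loss of order one then costs $\exp(O(\log^2T))$.

### 1.3 Notation

We write $\operatorname{clip}(v;a,b)=\max\{a,\min\{v,b\}\}$. For a function $F$ on the integers, $F'(x)=F(x)-F(x-1)$. The symbols $c,C,c_1,\dots$ denote positive universal constants, and the unnumbered ones may vary between occurrences. Logarithms are natural, $T\ge2$, and all functions are assumed measurable.

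## 2 Background and problem formulation

### 2.1 Single-resource problems and bid prices

An exogenous state $s$ evolves over periods $1,\dots,T$ under a kernel $P$. The state includes the period and may include the whole history, so the Markov property is no restriction. We write $PF(s)$ for the expectation of $F$ at the next state, with $PF=0$ in period $T$.

The agent holds a stock $x\in\mathbb Z$. In state $s$ it sells an integer amount $u\in[\underline u_s,\overline u_s]$, where a negative amount is a purchase. It earns $r_s(u)+h_s(x-u)$ and carries the stock $x-u$ forward. Both $r_s$ and $h_s$ are concave. The optimal value satisfies

$$
V(s,x)=\max_u\{r_s(u)+W(s,x-u)\},\qquad W(s,y)=h_s(y)+PV(s,y).
$$

We assume that the trading limits are bounded, and that the rewards are bounded in $s$ for each fixed argument. These bounds serve only to make $V$ finite.

Our target is the **bid price** $\theta(s,x)=V(s,x)-V(s,x-1)$. We also define

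$$
w(s,y)=h_s'(y)+P\theta(s,y),\qquad z_s(u)=r_s'(u),
$$

with the convention $z_s(\underline u_s)=+\infty$. Rewards are scaled so that $|w|\le1$. The following standard fact is proved in Appendix A.

**Lemma 1.** *The functions $\theta$ and $w$ are nonincreasing in the stock, and*

$$
\theta(s,x)=\max_{\underline u_s\le u\le\overline u_s}\min\{z_s(u),\,w(s,x-u)\}.\tag{1}
$$

*In particular, $|\theta|\le1$.*

**The selling problem:** Each state shows an offer to buy up to $q$ units at a price $Z\in[0,1]$. We set $h_s(y)=\min\{y,0\}$ in period $T$ and $h_s=0$ earlier, so that overselling is never profitable. Equation (1) becomes

$$
\theta(s,x)=\max\big\{w(s,x),\ \min\{Z,w(s,x-q)\}\big\}.\tag{2}
$$

With $q=1$ and initial stock $K$, this is multiple stopping with $K$ rights.

**Inventory control:** The function $-h_s$ is a holding and backlog cost. The width of the trading interval is the ordering capacity, and realized demand shifts the interval.

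### 2.2 Observation model

The algorithm is given an initial state and stock. A *query* names the initial state or a state returned earlier, and returns an independent draw from $P(\cdot\mid s)$. The algorithm sees the rewards and trading limits of the states it has received. It knows nothing else about $P$.

## 3 Main results

### 3.1 Lower bound

**Theorem 1.** *There are universal constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $\exp(-T^{1/5})\le\varepsilon\le(\log T)^{-30}$. Suppose that an algorithm makes at most $Q$ queries and, on every selling problem of horizon $T$, estimates the initial bid price within $\varepsilon$ with probability at least $2/3$. Then*

$$
Q\ \ge\ T^{\,c\log(1/\varepsilon)/\log\log(T/\varepsilon)}.
$$

*This holds even if the initial stock has $O(\log T\,\log(1/\varepsilon))$ bits.*

See Section 4.1 for the proof.

The bound also applies to choosing an action. The proof constructs two cases whose bid prices differ by more than $2\varepsilon$. Prepend an offer for one unit at the midpoint of these prices. The wrong response then loses more than $\varepsilon$, so finding an $\varepsilon$-optimal first action is equally hard.

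### 3.2 Recentered price refinement

#### 3.2.1 A single epoch

For a price $\zeta$, let

$$
u_s(\zeta)=\max\{u\in[\underline u_s,\overline u_s]:z_s(u)\ge\zeta\}
$$

be the amount sold by an agent who values each unit at $\zeta$.

Suppose that at each pair $(s,x)$ we can draw a random guess $\ell\in[\theta(s,x)-2a,\ \theta(s,x)]$. Trading at the price $\ell+a$ defines an uncontrolled Markov chain on triples $(s,x,\ell)$. The next stock is $y=x-u_s(\ell+a)$, the next state is $s^+\sim P(\cdot\mid s)$, and a fresh guess $\ell^+$ is drawn at $(s^+,y)$. On this chain, define

$$
F(s,x,\ell)=\operatorname{clip}\big(h_s'(y)+\mathbb E F(s^+,y,\ell^+);\ \ell,\ \ell+a\big),\tag{3}
$$

where the expectation is zero in period $T$.

**Lemma 2.** *At every triple, $\theta(s,x)-a\le F(s,x,\ell)\le\theta(s,x)$.*

Thus $F$ halves the error bound of the guess. The rescaled correction $D=(F-\ell)/a$ solves

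$$
D=\operatorname{clip}(f+PD;\,0,1),\qquad\text{where } f=\frac{h_s'(y)+\mathbb E\ell^+-\ell}{a}\tag{4}
$$

and $P$ now denotes the kernel of the new chain. We need $D$ only to constant accuracy.

**Proposition 1.** *Consider any Markov chain of horizon at most $T$ with an observed real function $f$, and let $D=\operatorname{clip}(f+PD;0,1)$. With at most $T^C$ queries, one can estimate $D$ at a given state within $1/8$, with probability at least $0.95$.*

The procedure and its analysis are in Appendix C.

#### 3.2.2 Overall algorithm

Let $a_k=(3/4)^k$. We construct estimators $\mathcal A_k$ whose output lies in $[\theta-2a_k,\theta]$ with probability at least $3/4$. The estimator $\mathcal A_0$ always returns $-1$.

**Algorithm 1: the estimator $\mathcal A_{k+1}$.** For $0\le j\le k$, let $\mathcal B_j$ return the median of $2\lceil c_1(\log T+k-j)\rceil+1$ independent runs of $\mathcal A_j$. Let $n_j=c_2T^23^{k-j}$, with $c_2$ an integer. A *node* at $(s,x)$ is created as follows.

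1. Draw $\ell=\mathcal B_k(s,x)$ and set $y=x-u_s(\ell+a_k)$.
2. In period $T$, set $\hat m=0$. Otherwise draw independent states $s_{ij}\sim P(\cdot\mid s)$ and form the recentered average
$$
\hat m=-1+\sum_{j=1}^k\frac1{n_j}\sum_{i=1}^{n_j}\big\{\mathcal B_j(s_{ij},y)-\mathcal B_{j-1}(s_{ij},y)\big\}.
$$
3. Attach to the node the number $\hat f=(h_s'(y)+\hat m-\ell)/a_k$.

A successor of this node is a new node at $(s^+,y)$, for a fresh draw $s^+\sim P(\cdot\mid s)$.

On input $(s,x)$, create a root node with guess $\ell$. Apply Proposition 1 to the chain of nodes and the function $\hat f$, obtaining $\hat D$. Return $\ell+a_k(\hat D-\tfrac14)$.

#### 3.2.3 Guarantees

**Theorem 2.** *For every single-resource problem, every pair $(s,x)$ and all $\varepsilon,\delta\in(0,\frac12]$, the bid price $\theta(s,x)$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, using at most*

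$$
T^{\,C\log(1/\varepsilon)}\log(1/\delta)
$$

*queries.*

See Section 4.2 for the proof. The same bound holds for the running time, if arithmetic, elementary random draws, and evaluations of $u_s$ and $h_s'$ have unit cost.

**Corollary 1.** *Let $\varepsilon\in(0,\frac12]$.*

*(a) In a selling problem with $K$ units, there is a policy that never oversells, has expected loss at most $\varepsilon K$ against the optimal policy, and uses $T^{C\log(1/\varepsilon)}\log^2(2K)$ queries.*

*(b) If all trading intervals have width at most $U\ge1$, there is a policy with expected loss at most $\varepsilon TU$ that uses $T^{C\log(1/\varepsilon)}\log^2(2U)$ queries.*

**Comparison of the two bounds:** At $\varepsilon=1/T$, the query complexity of bid prices lies between $\exp(c\log^2T/\log\log T)$ and $\exp(C\log^2T)$. The problem is therefore neither polynomial nor exponential.

## 4 Proofs

### 4.1 Proof of Theorem 1

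#### 4.1.1 Hidden types

We describe instances as Markov chains on finitely many *types*, with rational transition probabilities. To hide the types, take a complete $B$-ary tree. Assign types to the children of each node in exactly the prescribed proportions, in an independent uniformly random order. A state is an address in the tree, and a transition picks a uniform child. The bid prices are those of the chain of types.

In $Q$ queries, the probability that some child is returned twice is at most $Q^2/B$. Until that happens, the addresses carry no information about the types. Since $B$ can be arbitrarily large, we may assume that each query creates a new child with an independently drawn type, and shows only its offer.

#### 4.1.2 The construction

Fix integers $n\ge121$ and $m\ge1$, and set

$$
\alpha=8/n,\qquad p=1/(576m^2),\qquad M=nm+1.
$$

A variable $N\sim\mathrm{Binomial}(nm,\alpha/2)$ has mean $4m$. By Markov's inequality, there is an integer $N^*\in[0,8m]$ with $\mathbb P(N=N^*)\ge1/(18m)$.

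We define selling problems $H_i^b$ for levels $i\ge0$ and bits $b\in\{0,1\}$. A state is *empty* if its offer has size zero, and all paths are padded with empty states up to period $T$. Let $\theta_i^b$ be the bid price at the root of $H_i^b$ with stock $M^i$, and put

$$
\Delta_i=\theta_i^1-\theta_i^0,\qquad\bar\theta_i=(\theta_i^0+\theta_i^1)/2.
$$

The problem $H_0^b$ is an empty state followed by an offer for one unit at price $b$. Thus $\Delta_0=1$. For $i\ge1$, let

$$
\gamma=p\Delta_{i-1}/8,\qquad Z=(1-\gamma)\big(\bar\theta_{i-1}+p\Delta_{i-1}/4\big),\qquad y_0=M^i-nm.
$$

A path of $H_i^b$ passes through $m$ *blocks* and then reaches an empty *exit* state. A block is an empty state followed by $n$ states, each with an offer for one unit at price $Z$. Two kinds of hidden variables are drawn along the way.

- Each offering state has an independent *sign* $\sigma$. It equals $+1$ or $-1$ with probability $\alpha/2$ each, and $0$ otherwise.
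- Each transition, or *edge*, out of an offering state has a *value*. Independently for each edge, the value is the sign of that state with probability $p$, and $0$ otherwise.

Let $N$ be the number of signs equal to $+1$ on the path. Let $S$ be the first nonzero edge value, with $S=0$ if there is none. From the exit, the path continues in one of two ways.

- With probability $\gamma$, it moves to a final offer at price $1$ for $y_0+N^*-1+\pi$ units, where $\pi=(b+N+N^*)\bmod2$.
- Otherwise it moves to the root of $H_{i-1}^{b'}$, with all offer sizes multiplied by $M$, where $b'\sim\mathrm{Bernoulli}((1+S)/2)$.

The idea is that a positive sign raises the bid price above $Z$, typically for one period only. The optimal stock therefore counts the positive signs, and the final offer compares this count with $\pi$. Locating the signs is costly, because edge values can be learned only by solving problems of the previous level. The next two lemmas, proved in Appendix B, make this precise.

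**Lemma 3.** *For all $i\ge1$, we have $\Delta_i\ge c\,\Delta_{i-1}/m^3$.*

**Lemma 4.** *Suppose that $(3/4)^m\le n^{-L/2}$. For any algorithm with at most $Q$ queries, the total variation distance between its outputs on $H_L^0$ and $H_L^1$ is at most $(9/\sqrt n)^LQ$.*

#### 4.1.3 Choice of parameters

Let $\Lambda=\log(T/\varepsilon)$, and take

$$
L=\Big\lfloor\frac{\log(1/\varepsilon)}{14\log\Lambda}\Big\rfloor,\qquad n=\lfloor\sqrt T\rfloor,\qquad m=\lceil2L\log n\rceil.
$$

For large $T$, the assumptions on $\varepsilon$ give $1\le L\le T^{1/5}$ and $m\le\Lambda^2$. The construction uses $O(Lmn)=O(T^{0.9}\log T)$ periods, so it fits in the horizon. The initial stock is $M^L\le T^L$.

Lemma 3 gives $\Delta_L\ge\Lambda^{-7L}\ge\sqrt\varepsilon>2\varepsilon$. A successful estimator therefore distinguishes the two cases with advantage at least $1/3$. Our choice of $m$ meets the condition of Lemma 4. Allowing for the arbitrarily small error in Section 4.1.1, we obtain

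$$
Q\ge\tfrac14(\sqrt n/9)^L\ge T^{L/5}.
$$

Since $L\ge\log(1/\varepsilon)/(28\log\Lambda)$, the theorem follows. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Proof of Lemma 2

We use backward induction on the period. Write $\theta=\theta(s,x)$, $u=u_s(\ell+a)$ and $y=x-u$. Let $G$ be the first argument of the clip in equation (3). The induction hypothesis gives

$$
w(s,y)-a\le G\le w(s,y),
$$

and in period $T$ we have $G=w(s,y)$.

For the upper bound, equation (1) yields $\min\{\ell+a,G\}\le\min\{z_s(u),w(s,y)\}\le\theta$. Since also $\ell\le\theta$, we get $F\le\theta$.

For the lower bound, suppose first that $\ell+a>\theta$. Then $F\ge\ell>\theta-a$.

Otherwise, let $u^*$ attain the maximum in equation (1). We have $z_s(u^*)\ge\theta\ge\ell+a$, so $u\ge u^*$. By monotonicity,

$$
w(s,y)\ge w(s,x-u^*)\ge\theta.
$$

Hence $G\ge\theta-a$. The assumption on the guess gives $\ell+a\ge\theta-a$, and so $F\ge\theta-a$. ∎

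#### 4.2.2 Accuracy of an epoch

Assume that $\mathcal A_0,\dots,\mathcal A_k$ have the property stated in Section 3.2.2.

A run of $\mathcal A_{k+1}$ calls $\mathcal B_j$ at most $T^{c_3}3^{k-j}$ times, where $c_3$ does not depend on $c_1$. By Hoeffding's inequality, for $c_1$ large enough each such call falls outside $[\theta-2a_j,\theta]$ with probability at most $T^{-c_3}6^{-(k-j)}/40$.

Consider an ideal run in which the output of each $\mathcal B_j$ is projected onto this interval. By a union bound, the two runs can be coupled to agree with probability at least $0.95$. We analyze the ideal run.

The expectation of $\hat m$ telescopes to $\mathbb E\ell^+$. Each difference at level $j$ is bounded by $2a_{j-1}=\frac83(\frac43)^{k-j}a_k$. Conditionally on $(s,x,\ell)$, it follows that

$$
\mathbb E(\hat f-f)^2\le\frac{64}{9c_2T^2}\sum_{i\ge0}\Big(\frac{16}{27}\Big)^i\le\frac1{(200T)^2}
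$$

for $c_2$ large enough.

Let $\tilde D$ solve the recursion (4) on the chain of nodes, with $\hat f$ in place of $f$. Given $(s,x,\ell)$, the successor of a node is independent of $\hat f$. Since clipping is 1-Lipschitz, backward induction gives $\mathbb E|\tilde D-D|\le1/200$ at the root. Hence $|\tilde D-D|\le1/8$ with probability at least $0.96$. By Proposition 1, $|\hat D-\tilde D|\le1/8$ with probability at least $0.95$.

All three events hold together with probability greater than $3/4$. In that case the output lies in $[F-a_k/2,F]$. By Lemma 2, this interval is contained in $[\theta-\frac32a_k,\theta]=[\theta-2a_{k+1},\theta]$.

#### 4.2.3 Cost

Let $Q_0=1$, and let $Q_k\ge1$ bound the number of queries made by $\mathcal A_k$. Counting the repetitions in the medians, we may take

$$
Q_{k+1}=T^{C}\Sigma_k,\qquad\text{where }\Sigma_k=\sum_{j\le k}6^{k-j}Q_j.
$$

Then $\Sigma_{k+1}=(6+T^C)\Sigma_k$, so $Q_k\le(6+T^C)^k$. Take $k=\lceil\log_{4/3}(2/\varepsilon)\rceil$ and return the median of $O(\log(1/\delta))$ runs of $\mathcal A_k$. ∎

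### 4.3 Proof of Corollary 1

Let $\eta=\varepsilon/5$. Theorem 2 also provides estimates $\hat w\in[-1,1]$ of $w$, because $w(s,y)$ is the bid price when trading at $s$ is forbidden.

At $(s,x)$, the function $u\mapsto r_s(u)+W(s,x-u)$ is concave, with increments $z_s(u)-w(s,x-u+1)$. Say that $u$ *passes* if $z_s(u)\ge\hat w(s,x-u+1)-\eta$. By convention, $\underline u_s$ passes and $\overline u_s+1$ fails. Bisection uses $O(\log(2U))$ estimates to find an amount $u$ that passes while $u+1$ fails. The policy sells this amount.

Suppose that all these estimates have error at most $\eta$. Then the increments beyond $u$ are negative, and those up to $u$ are at least $-2\eta$. The one-step loss is thus at most $2\eta(u-\underline u_s)$. With arbitrary estimates in $[-1,1]$, the same argument bounds it by $3U$.

Choose the failure probability to be at most $\eta/T$ per period. The total expected loss is the expected sum of the one-step losses, so it is at most

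$$
2\eta\,\mathbb E\sum_t(u_t-\underline u_{s_t})+3\eta U.
$$

This proves (b). For (a), restrict the search to $[0,\min\{q,x\}]$. This interval contains an optimal action, since $w(s,y)=1$ for $y\le0$. We may then take $U=K$, and $\sum_tu_t\le K$. ∎

## 5 Discussion

For one resource with concave rewards, arbitrary dependence in the inputs leads to a query complexity for bid prices that is quasi-polynomial, and not polynomial.

Three limitations remain. The exponents in Theorems 1 and 2 differ by a factor of order $\log\log(T/\varepsilon)$. Our constants are large, and we make no claim of practical efficiency. Finally, the lower bound concerns bid prices and individual decisions, and it uses offers of very different sizes. It does not exclude a fully polynomial scheme when all offers have unit size, or for the aggregate guarantee of Corollary 1.

## A Proof of Lemma 1

Fix $s$ and drop it from the notation. By backward induction, we may assume that $w$ is nonincreasing.

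Let $u_0$ be optimal at stock $x-1$, and let $u$ be any feasible amount. If $u\le u_0$, selling $u_0$ at stock $x$ shows that $\theta(x)\ge w(x-u_0)\ge w(x-u)$. If $u>u_0$, selling $u_0+1$ shows that $\theta(x)\ge z(u_0+1)\ge z(u)$. Hence $\theta(x)$ is at least the right-hand side of equation (1).

Now let $u_1$ be optimal at stock $x$. Selling $u_1$ at stock $x-1$ shows that $\theta(x)\le w(x-u_1)$. If $u_1>\underline u$, selling $u_1-1$ shows that $\theta(x)\le z(u_1)$. If $u_1=\underline u$, this last inequality holds by convention.

This proves equation (1), whose right-hand side is nonincreasing in $x$. Since $h'$ is nonincreasing, the induction continues. ∎

## B Proofs of auxiliary lemmas for Theorem 1

### B.1 Proof of Lemma 3

By equation (2) and backward induction, multiplying all offer sizes by $M$ replaces $\theta(s,x)$ with $\theta(s,\lceil x/M\rceil)$. For $0\le j\le nm$, we have $\lceil(y_0+j)/M\rceil=M^{i-1}$. The bid price at an exit with stock $y_0+j$ is therefore

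$$
(1-\gamma)\big(\bar\theta_{i-1}+\tfrac12\Delta_{i-1}S\big)+\gamma\,\mathbf 1\{j\le N^*-1+\pi\}.\tag{5}
$$

Let $Y$ be the conditional expectation of the first term given the current type. The conditional mean of $S$ is $\pm1$ once a nonzero edge value has occurred. Before that, it is $p\sigma$ by symmetry, where $\sigma=0$ at empty states.

Call an offering state *high* if this conditional mean is positive, in which case it is at least $p$. Our choices of $Z$ and $\gamma$ give $Z\le Y$ at high states, and $Z\ge Y+\gamma$ at the other offering states.

Consider a state with $j$ offers of the current level remaining, and a stock $x\in[y_0+j,\ y_0+nm]$. We claim that its bid price is the expectation of the quantity (5) under the rule that rejects exactly the offers at high states. This holds at the exits. If it holds at all successors of an offering state, then $w(s,x)$ and $w(s,x-1)$ both lie in $[Y,Y+\gamma]$. Equation (2) then gives $\theta=w(s,x)$ at a high state, and $\theta=w(s,x-1)$ otherwise. Empty states only take expectations, so the claim follows.

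Let $\tilde N$ be the number of high states on the path. Starting from stock $M^i$, the rule reaches the exit with stock $y_0+\tilde N$. Since $b$ enters only through $\pi$,

$$
\Delta_i=\gamma\,\mathbb E\big[(-1)^{N+N^*}\mathbf 1\{\tilde N=N^*\}\big].
$$

On the event $S=0$ we have $\tilde N=N$. Moreover, $\mathbb P(S\ne0)\le nm\alpha p=1/(72m)$. Therefore

$$
\Delta_i\ge\gamma\Big(\frac1{18m}-\frac2{72m}\Big)=\frac{p\,\Delta_{i-1}}{288m}.\qquad∎
$$

### B.2 Proof of Lemma 4

Consider two interactive systems indexed by a bit $b$. A *mimic* is a randomized procedure that answers a user's queries and may at some point *read* $b$. For each $b$ and each adaptive user, its answers must have exactly the law of the answers of system $b$.

Before the read, the interaction does not depend on $b$. The probability of a read therefore bounds the total variation distance between the user's outputs on the two systems. Throughout this proof, queries are counted up to and including the one during which $b$ is read.

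#### B.2.1 A mimic for a sequence of blocks

Let $G_j^b$ be the tree generated by $j$ consecutive blocks and an exit. The user may create nodes for free, and sees nothing when doing so. Two queries are available at an exit.

- A *parity query* returns $(b+N)\bmod2$.
- A *scan* reports the edge values on the path from the root, in order, and stops after the first nonzero value.

Let $Q_{\rm par}$ and $Q_{\rm scan}$ count these queries. We claim that $G_j$ has a mimic such that, for every user,

$$
\mathbb P(\text{read})\le(3/4)^j\,\mathbb EQ_{\rm par}+\frac8{\sqrt n}\,\mathbb EQ_{\rm scan}.\tag{6}
$$

For $j=0$, the mimic reads at the first parity query. Assume that the claim holds for $j-1$.

**Definition of the mimic.** Each node $v$ just after the first block is the root of a copy of $G_{j-1}$. Its bit is $b_v=(b+N_v)\bmod2$, where $N_v$ counts the positive signs on the path to $v$.

We run a separate mimic for each copy and forward queries to it. A scan is forwarded only if it finds no nonzero value in the first block. When the mimic at $v$ reads its bit, we say that $v$ makes a *request*. It remains to simulate the first block exactly.

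Call a node of the first block *active* if its sign is nonzero. Call it *exposed* once an edge leaving it has been reported as nonzero. We draw the activity of each node when it is created, and draw the sign of an active node only when it is needed.

At the first request, say by $v$, we perform one scan of our own along the path to $v$. If this path contains an active unexposed node, call the first such node the *key*. We then supply an independent fair bit as $b_v$, and define the sign of the key to be the unique sign consistent with $b$, $b_v$ and the other signs. The sign of the key had not been drawn. For each fixed $b$, this definition makes it fair and independent of the other hidden variables, so the simulation remains exact.

We read $b$, and answer truthfully from then on, at the first of the following events:

1. there is no key at the first request;
2. there is a second request;
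3. a later scan exposes a new node on the path to $v$;
4. the user asks for more than $\sqrt n$ scans.

Until one of these events occurs, neither $b$ nor the sign of the key is needed.

**Probability of a read.** Let $R$ be the number of requests up to the read. Events 2 and 4 cause the read with probabilities at most $\mathbb ER/2$ and $\mathbb EQ_{\rm scan}/\sqrt n$, respectively.

For events 1 and 3, condition on the reported edge values and on the randomness of the user and the other mimics. Up to the selection of the key, the activities of unexposed nodes are conditionally independent. An unexposed node with $d$ reported outgoing edges is active with probability

$$
\frac{\alpha(1-p)^d}{1-\alpha+\alpha(1-p)^d}.\tag{7}
$$

This is at most $\alpha$, and it is at least $\alpha/2$ when $d\le1$.

Each scan exposes at most one node and leaves the path to $v$ at most once. Before the read, that path therefore contains at least $n-2(\sqrt n+1)\ge n/2$ unexposed nodes with $d\le1$. Under the product law (7), the probability that none of them is active is at most $(1-4/n)^{n/2}<1/4$. Hence event 1 causes the read with probability at most $\mathbb ER/4$.

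After the first request and before the read, the user has also received an independent fair bit. The conditional law of the activities is now the product law (7), conditioned on the path containing an active unexposed node. As just shown, the conditioning event has probability at least $3/4$.

Because of our own scan, each later scan reports at most one new edge leaving a node of that path. If that node is unexposed, it is active with conditional probability at most $4\alpha/3\le1/\sqrt n$. Hence event 3 causes the read with probability at most $\mathbb EQ_{\rm scan}/\sqrt n$.

Adding the four bounds gives

$$
\mathbb P(\text{read})\le\tfrac34\,\mathbb ER+\frac2{\sqrt n}\,\mathbb EQ_{\rm scan}.
$$

Until a given copy makes its request, the rest of the system is an adaptive user of that copy. We may thus apply the induction hypothesis to each copy, stopping the interaction at our own read. Each query is forwarded to at most one copy, so summing yields

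$$
\mathbb ER\le(3/4)^{j-1}\,\mathbb EQ_{\rm par}+\frac8{\sqrt n}\,\mathbb EQ_{\rm scan}.
$$

The last two displays prove the bound (6).

#### B.2.2 Composition over levels

We show that for $i\le L$, the problem $H_i$ has a mimic with $\mathbb P(\text{read})\le\rho_i\,\mathbb EQ$, where $\rho_i=(9/\sqrt n)^i$. For $i=0$, the mimic reads at the first query.

For $i\ge1$, use the mimic of $G_m$ for the blocks, whose offers are deterministic. At a query to an exit, toss the coin of bias $\gamma$. If it selects the final offer, obtain the size of that offer by a parity query. Otherwise start a new mimic of $H_{i-1}$. When that mimic reads, obtain $S$ by a scan and draw $b'$.

This simulation is exact when the true system $G_m^b$ is used, and therefore also when its mimic is used. We have $Q_{\rm par}\le Q$. Summing the induction hypothesis over the inner copies gives $\mathbb EQ_{\rm scan}\le\rho_{i-1}\mathbb EQ$. By the bound (6),

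$$
\mathbb P(\text{read})\le\big(n^{-L/2}+8\rho_{i-1}/\sqrt n\big)\,\mathbb EQ\le\rho_i\,\mathbb EQ.\qquad∎
$$

## C Proof of Proposition 1

We replace the clipping by a smooth penalty and follow the solution with $O(\log T)$ Newton steps. We then show that each step multiplies the sampling cost by only a constant.

Since $0\le PD\le1$, clipping $f$ to $[-1,1]$ does not change $D$. We may thus assume that $|f|\le1$. Let $\Lambda=c\log T$, with $c$ large enough that $\log(24T\Lambda)+2\le\Lambda/4$. The function $d^*=\Lambda(2D-1)$ satisfies

$$
d^*=\operatorname{clip}(\beta+Pd^*;-\Lambda,\Lambda),\qquad\beta=\Lambda(2f-1+P1).
$$

The function $\beta$ is observed, and $|\beta|\le3\Lambda$.

### C.1 The Newton iterates

Set $\mu_k=30\Lambda/1.05^k$ and $d_0=0$. Define the functions

$$
\lambda_k=\mu_k\cosh d_k,\qquad e_k=\frac{\beta-d_k+Pd_k-\mu_k\sinh d_k}{\lambda_k}.
$$

Define $v_k$ by backward recursion, and then $d_{k+1}$, through

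$$
(1+\lambda_k)v_k=Pv_k+\lambda_ke_k,\qquad d_{k+1}=d_k+v_k.\tag{8}
$$

These definitions imply that

$$
\beta-d_{k+1}+Pd_{k+1}=\mu_k(\sinh d_k+v_k\cosh d_k).
$$

Write $\tau_k=\tanh d_k$ and $\kappa_k=\cosh d_{k+1}/\cosh d_k$. The addition formulas give

$$
\kappa_k=\cosh v_k+\tau_k\sinh v_k,\qquad
\tau_{k+1}=\frac{\tau_k\cosh v_k+\sinh v_k}{\kappa_k},\qquad
e_{k+1}=\frac{1.05(\tau_k+v_k)}{\kappa_k}-\tau_{k+1}.\tag{9}
$$

We claim that $|e_k|\le0.1$ at every state. This holds for $e_0=\beta/\mu_0$. If it holds for $k$, then equation (8) gives $|v_k|\le0.1$, and so $\kappa_k\in[e^{-0.1},e^{0.1}]$. Also,

$$
|\tau_k+v_k-\tau_k\cosh v_k-\sinh v_k|\le e^{0.1}-1.1<0.006.
$$

Equation (9) now gives $|e_{k+1}|\le1.05\,e^{0.1}(0.006)+0.05<0.1$, which proves the claim.

### C.2 Approximation error

Let $J$ be the first index with $\mu_J\le e^{-\Lambda}/T$. Then $J=O(\log T)$ and $\mu_J\ge e^{-\Lambda}/(2T)$. The function $d=d_J$ satisfies

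$$
d=\beta+Pd-\phi,\qquad\text{where }|\phi-\mu_J\sinh d|\le0.1\,\mu_J\cosh d.
$$

Put $A=\log(24T\Lambda)$. If $d>\Lambda+A$ at some state, then $\phi\ge\mu_Je^d/4>3\Lambda$ there, and so $d<Pd$. Backward induction therefore gives $d\le\Lambda+A$ everywhere.

At a state where $d^*=\Lambda$ or $d\le-\Lambda$, it follows that $d-d^*\le A$. At any other state, we have $d^*\ge\beta+Pd^*$. Since $\sinh-0.1\cosh$ is increasing, we also have $\phi\ge-\mu_Je^\Lambda\ge-1/T$ there. Hence

$$
d-d^*\le P(d-d^*)+1/T
$$

at such states. Backward induction gives $d-d^*\le A+1$. The argument is symmetric under a change of sign, so $|d_J-d^*|\le A+1$.

An estimate of $d_J$ within $1$ thus determines $d^*$ within $\Lambda/4$, and $D$ within $1/8$.

### C.3 Operations on unbiased estimators

Call a Bernoulli variable with mean $x$ an *$x$-coin*. We use the following result of Huber [13, Theorem 1].

*Given $A_0>1$ and $\eta\in(0,1)$, there is an algorithm that turns independent $x$-coins into one $A_0x$-coin whenever $A_0x\le1-\eta$. It uses at most $9.5A_0/\eta$ coins in expectation.*

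Suppose that we can draw independent unbiased estimates $X_i\in[-B,B]$ of a number $x$, where $B>1$ is a constant. Each operation below gives an unbiased output bounded by a constant, and uses a constant expected number of draws.

- **Sums and products.** Use independent draws for the different terms.
- **The exponential $e^x$.** Draw $N\sim\mathrm{Poisson}(B)$ and return $e^B\prod_{i\le N}(X_i/B)$.
- **An $x$-coin, for $x\in[\frac14,\frac34]$.** One draw gives a coin with mean $(x+B)/(2B)$. Use Huber's algorithm to scale the mean to $(x+B)/(1+B)$. Take the complement, scale by $1+B$, and take the complement again.
- **The reciprocal $1/x$, for $x\in[\frac34,\frac54]$.** With probability $1/3$, return $2$. Otherwise toss an $(x-\frac12)$-coin, return $0$ on success, and start again on failure. The mean is $2/(1+2(x-\frac12))=1/x$.
- **Resetting the range, for $|x|\le1$.** Toss an $(x+2)/4$-coin, and return $2$ on success and $-2$ on failure.

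By equation (9), unbiased estimators of $\tau_k$ and $v_k$ with values in $[-2,2]$ yield such estimators of $\tau_{k+1}$ and $e_{k+1}$ at the same state. They also yield a $\kappa_k/2$-coin. Each of these needs a constant expected number of calls. The functions $\tau_0=0$ and $e_0$ are known.

### C.4 Sampling a Newton step

To estimate $v_k$ at a state, start a walk there and repeat the following.

- With probability $1/(1+2^k\mu_k)$, advance to a fresh successor, or return $0$ if the state is terminal.
- Otherwise toss coins with means $\kappa_0/2,\dots,\kappa_{k-1}/2$ at the current state, in this order, stopping at the first failure. If none fails, return an estimate of $e_k$ at that state. After a failure, remain at the state.

All coins succeed with probability $2^{-k}\cosh d_k$. Hence the walk returns an estimate of $e_k$ before advancing with probability $\lambda_k/(1+\lambda_k)$. The mean of its output therefore solves equation (8), and the output lies in $[-2,2]$.

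For $j<k$, let $N_j$ be the total number of $\kappa_j/2$-coins tossed by the walk. Let $N_k\le1$ count its calls to the estimator of $e_k$. Each coin succeeds with conditional probability at least $1/3$. Thus $\mathbb EN_{j+1}\ge\mathbb EN_j/3$, and so $\mathbb EN_j\le3^{k-j}$. The walk itself makes at most $T$ queries.

Let $\Gamma_k$ be the largest expected cost of estimating $\tau_k$, $e_k$ or $v_k$ at any state. Every call uses fresh randomness, so

$$
\Gamma_k\le C\Big(T+\sum_{j<k}3^{k-j}\Gamma_j\Big).
$$

It follows that $\Gamma_k\le C^{k+1}T$ for a larger constant $C$. For $k\le J$, this is polynomial in $T$.

Finally, $d_J=\sum_{k<J}v_k$ has an unbiased estimator bounded by $2J$. By Chebyshev's inequality, the average of $160J^2$ independent copies is within $1$ of $d_J$ with probability at least $39/40$. Abort the computation, and return $0$, if it exceeds $40$ times the above bound on its expected cost. By Markov's inequality, this happens with probability at most $1/40$. The resulting procedure uses at most $T^C$ queries and succeeds with probability at least $0.95$. ∎
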